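# The Complexity of Nonconvex-Strongly-Concave Minimax Optimization with a Misspecified Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for *nonconvex-strongly-concave (NC-SC)* minimax problems are told which directions belong to the maximizing player. We determine how accurate this information must be. Let $L$ be the smoothness constant, $\kappa$ the condition number and $\Delta$ the initial gap, and suppose that the maximizer's subspace is known only up to an angle $\theta$. For $\kappa\ge6$ and small $\epsilon$, a deterministic method can find an $\epsilon$-stationary point of the primal function with a dimension-free number of queries **if and only if** $\kappa\sin^2\theta<1$. At any fixed distance below this threshold, the complexity is
$$\Theta\big(\sqrt\kappa\,(1+\kappa\sin\theta)^2\,\Delta L\epsilon^{-2}\big).$$
Once $\kappa\sin^2\theta$ exceeds a universal constant, even randomized methods need a number of queries exponential in the dimension, already for a scalar adversary. Exponential hardness also arises when the adversary controls an unknown subset of the coordinates.

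## 1 Introduction

We consider the minimax problem
$$\min_{x\in Y^\perp}\ \max_{y\in Y}\ f(x+y),$$
where $Y$ is a subspace of a Euclidean space, and $f$ is $L$-smooth and $\mu$-strongly concave along $Y$. The goal is a point at which the primal function $\Phi(z)=\max_{y\in Y}f(z+y)$ has gradient norm at most $\epsilon$. Write $\kappa=L/\mu$. Zhang, Yang, Guzmán, Kiyavash and He [1] proved an $\Omega(\sqrt\kappa\,\Delta L\epsilon^{-2})$ lower bound for this task and nearly matched it with a Catalyst scheme.

Their two results are stated for different kinds of algorithms. The lower bound concerns methods that obey the rule
$$z^{k+1}\in\operatorname{Span}\{z^0,\dots,z^k,\nabla f(z^0),\dots,\nabla f(z^k)\}\tag{1}$$
in the joint variable $z=(x,y)$. This rule never refers to $Y$. Their Catalyst scheme does use $Y$: it regularizes the two players differently and moves them in opposite directions. The lower-bound proof in [1] also covers methods that treat the blocks separately, so the rates are comparable. The difference nevertheless isolates a resource that the theory treats as free, namely knowledge of $Y$.

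This knowledge is imperfect whenever the adversarial directions are estimated, and a small error already removes the usual structure. For example, $Lxy-\frac\mu2y^2$ is convex along a direction that makes an angle of order $1/\kappa$ with the $y$-axis. In the estimated coordinates the problem may then be nonconvex-nonconcave.

We therefore ask: *How accurately must an algorithm know the adversary's subspace? What does a given error cost?*

| Misalignment | Lower bound | Upper bound |
|---|---|---|
| $\theta=0$ (known) | $\Omega(\sqrt\kappa\,\Delta L\epsilon^{-2})$ [1, 2, 4] | $O(\sqrt\kappa\,\Delta L\epsilon^{-2})$ [5]; with logarithms [1, 3] |
| $\kappa\sin^2\theta\le1-\gamma$ | $\Omega(\sqrt\kappa(1+\kappa\sin\theta)^2\Delta L\epsilon^{-2})$, deterministic (Theorem 3.2) | the same order for fixed $\gamma$ (Corollary 4.4) |
| $\kappa\sin^2\theta\ge1$, $\kappa\ge6$ | $d_1-1$, deterministic (Theorem 3.4) | |
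| $\kappa\sin^2\theta\ge C_0$ | $e^{\Omega(d_1)}$, randomized (Theorem 3.6) | $e^{O(d_1)}$ for a scalar adversary, other parameters fixed (Remark 4.5) |

**Table 1.** Leading-order query complexity when $Y$ is known up to the angle $\theta$. Here $d_1=\dim Y^\perp$ and $C_0$ is a universal constant.

### 1.1 Contributions

- **An exact threshold.** Dimension-free deterministic complexity is finite precisely when $\kappa\sin^2\theta<1$. A constant factor beyond the threshold, randomization and derivatives of all orders cannot avoid exponential cost. The same construction gives a three-dimensional NC-SC instance on which no sequence obeying (1) from the origin ever reaches an $\epsilon$-stationary point.

- **The optimal rate below the threshold.** An error $\theta=O(1/\kappa)$ costs only a constant factor. As $\theta$ grows to order $\kappa^{-1/2}$, the dependence on the condition number rises from $\sqrt\kappa$ to $\kappa^{3/2}$. We prove matching bounds throughout this range. For the weaker criterion $\|\nabla f\|\le\epsilon$, our algorithm keeps the factor $\sqrt\kappa$ in the whole range.

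### 1.2 Related Work

**NC-SC problems with a known splitting.** Lin, Jin and Jordan [3] obtained the $\sqrt\kappa$ rate up to logarithms. Li et al. [2] proved the lower bound independently of [1] by inserting dual chains between primal coordinates. We reuse their idea, together with the nonconvex chain of Carmon et al. [6]. Wu et al. [4] extended the lower bound to arbitrary randomized methods. They note that a rotation mixing the two players can destroy strong concavity, and so they rotate the blocks separately. Zhang, Xu and So [5] attain the leading term without logarithms. All of these works assume $\theta=0$.

**Saddle points without a splitting.** The closest work is that of Su, Zhang and Zhao [7, 8]. They solve uniformly nondegenerate problems, which include strongly-convex-strongly-concave ones, by first-order methods that need no prescribed splitting. Our lower bounds show that no dimension-free guarantee of this kind extends to NC-SC problems. We know of no earlier complexity analysis in terms of the angle $\theta$.

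**Nonconvex-nonconcave problems.** Exponential query lower bounds are known for constrained problems without concavity [9]. Lee and Kim [10] give a smooth game that defeats a class of span methods. Our hard instances are NC-SC, and each becomes easy once $Y$ is revealed. Our algorithm relies on the concavity of a partially minimized objective, which for $C^2$ functions is the one-sided interaction dominance of Grimmer et al. [11]. We show when it survives misalignment and obtain the accelerated rate in that range.

## 2 Preliminaries

**Notations.** Norms are Euclidean, and $P_Y$ is the orthogonal projector onto $Y$. The algorithm works in *nominal coordinates* $z=(a,b)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $b$ is its estimate of the adversary's block. The blocks of a vector $y$ are $y_a$ and $y_b$. The initial point is $0$. The symbols $c_0$ and $C_0$ denote a sufficiently small and a sufficiently large universal positive constant.

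**Assumption 2.1 (Main setting).** An instance is a pair $(f,Y)$, where $Y$ is a $d_2$-dimensional subspace, such that:

1. $\nabla f$ is $L$-Lipschitz;
2. $y\mapsto f(z+y)$ is $\mu$-strongly concave on $Y$ for every $z$;
3. $\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-f(0)\le\Delta$;
4. $\|y_a\|\le\sin\theta\,\|y\|$ for all $y\in Y$, where $\theta\in[0,\pi/2]$.

The last condition bounds the largest principal angle between $Y$ and the $b$-space. It gives the usual model at $\theta=0$ and is vacuous at $\theta=\pi/2$. Some control of the initial dual error, as in condition 3, is necessary even at $\theta=0$ [4, Theorem 3.6].

**Definition 2.2 (Convergence criterion).** A point $z$ is *$\epsilon$-stationary* if $\|\nabla\Phi(z)\|\le\epsilon$.

Since $\Phi$ is constant along $Y$, this is the usual criterion for the minimizing component of $z$. The algorithm is not required to identify $Y$.

**Proposition 2.3.** Let $y^*(z)$ maximize $f(z+\cdot)$ on $Y$. Then $\nabla\Phi(z)=\nabla f(z+y^*(z))$, the function $\Phi$ is $(1+\kappa)L$-smooth, and
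$$\|\nabla\Phi(z)\|\le\|\nabla f(z)\|+\kappa\|P_Y\nabla f(z)\|.\tag{2}$$

## 3 Lower Bounds under Misalignment

We describe the oracle model and then give one hard instance for each regime. Proofs are in Appendix B.

### 3.1 Framework and Setup

**Function class.** $\mathcal F(L,\mu,\Delta,\theta)$ consists of all instances satisfying Assumption 2.1, in all dimensions.

**Oracle class.** A query at $z$ returns $f(z)$ and $\nabla f(z)$.

**Algorithm class.** An algorithm knows $L,\mu,\Delta,\theta,\epsilon,d_1,d_2$, but not $Y$. It makes arbitrary adaptive queries and outputs one point. No span condition is imposed.

**Complexity measure.** $\mathrm{Compl}_\epsilon(\theta)$ is the least $T$ such that, in every dimension, some deterministic algorithm with at most $T$ queries outputs an $\epsilon$-stationary point on every instance. It is $+\infty$ if there is no such $T$.

### 3.2 Below the Threshold

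**Hard instance construction.** Let $\Gamma(x)=120\int_1^x\frac{s^2(s-1)}{1+s^2}\,ds$. This function is nonnegative, has bounded second derivative, and satisfies $\Gamma(0)\le10$ and $\Gamma'(0)=0$. For $x\in\mathbb R^{D+1}$ put
$$\Psi_D(x)=\tfrac12(x_1-1)^2+\sum_{i=1}^D\Big[\Gamma(x_i)+\tfrac12(x_i-x_{i+1})^2\Big].$$
By [6, Lemma 3],
$$x_D=x_{D+1}=0\quad\Longrightarrow\quad\|\nabla\Psi_D(x)\|\ge\tfrac14.\tag{3}$$

Following [2], we realize each quadratic link by a dual chain $w=(w_0,\dots,w_n)$:
$$\ell_n(s,s',w)=s^2+s'^2-\frac32\Big[\Big(s-\frac{w_0}{\sqrt n}\Big)^2+\sum_{j=0}^{n-1}(w_j-w_{j+1})^2+\Big(s'+\frac{w_n}{\sqrt n}\Big)^2\Big],$$
$$F_D(x,w)=\tfrac12(x_1-1)^2+\sum_{i=1}^D\big[\Gamma(x_i)+\ell_n(x_i,x_{i+1},w^{(i)})\big].$$

The new ingredient is a bilinear block that makes one function compatible with two adversaries. Write $a=(a^1,a^2)$ and $b=(b^1,b^2)$, with four blocks of the same large dimension. For matrices $U,V$ with orthonormal columns, set
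$$f(a,b)=F_D(U^\top a^1,V^\top b^1)-\tfrac12\|(I-VV^\top)b^1\|^2+\langle a^2,b^2\rangle-\tfrac{3\mu_0}2\|b^2\|^2,$$
$$Y_\tau=\big\{\big((\tau q,0),(r,q)\big):\ q,r\text{ arbitrary}\big\}.$$

**Lemma 3.1 (Properties of $f$).** There is a universal $L_0\ge3$ with the following property. Let $\kappa\ge3L_0$, $\mu_0=L_0/\kappa$, $n=\lfloor\sqrt{3/(8\mu_0)}\rfloor$ and $t=\min\{\sin\theta,\kappa^{-1/2}\}$. Then:

1. both $(f,Y_0)$ and $(f,Y_t)$ belong to $\mathcal F(L_0,\mu_0,11D,\theta)$;
2. if $z$ is $\epsilon_0$-stationary for both instances, then
$$\big\|\nabla\Psi_D\big(U^\top(a^1-tb^2)\big)\big\|\le\frac{9L_0\epsilon_0}{1+\kappa t}.$$

The oracle cannot distinguish these two instances. An algorithm must therefore solve the chain to an accuracy finer by a factor of order $1+\kappa t$.

**Theorem 3.2 (Lower bound below the threshold).** If $\kappa\sin^2\theta\le1$ and $\epsilon^2\le c_0\Delta L$, then
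$$\mathrm{Compl}_\epsilon(\theta)=\Omega\big(\sqrt\kappa\,(1+\kappa\sin\theta)^2\Delta L\epsilon^{-2}\big).$$

### 3.3 At the Threshold

**Hard instance construction.** Let $\kappa\ge6$, $s=\kappa^{-1/2}$, $c=\sqrt{1-s^2}$ and $0<\beta\le1/9$. In the $(u,w)$-plane, the adversary moves along $(c,s)$, and the minimizer's coordinate is $x=su-cw$. Put
$$A=\frac{1+\beta}{c^2-(1+\beta)s^2},\qquad k=\frac{(1+\beta)s}{c}.$$
The rays through $(1,0)$, $(0,1)$, $-(c,s)$ and $-(k,1)$ occur in this counterclockwise order. They bound consecutive closed sectors $S_1,\dots,S_4$, where $S_1$ is the first quadrant. Define
$$\phi_\beta(u,w)=-\frac sc\,u+\frac12\begin{cases}-u^2-w^2&\text{on }S_1,\\-w^2&\text{on }S_2,\\-w^2+Ax^2&\text{on }S_3,\\-u^2+\beta w^2&\text{on }S_4.\end{cases}$$

**Lemma 3.3 (Properties of $\phi_\beta$).**

1. $\phi_\beta$ is $1$-smooth and $s^2$-strongly concave along $(c,s)$.
2. On the axis $w=0$, its value and gradient do not depend on $\beta$. Moreover, $\partial_w\phi_\beta=0$ and $\partial_u\phi_\beta\le-s/c$ there.
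3. Its primal function $\varphi_\beta(x)$ is convex and nonnegative, with $\varphi_\beta(0)=1/2$ and
$$|\varphi_\beta'(x)|\ge\min\{|x-x_\beta|,\beta\},\qquad x_\beta=\frac c{1+\beta}-\frac{s^2}c.$$

On the negative $u$-axis, all of the strong concavity comes from the $w$-direction. An algorithm confined to the axis never sees that direction.

**Theorem 3.4 (Lower bound at the threshold).** Let $\kappa\ge6$, $\kappa\sin^2\theta\ge1$ and $\epsilon^2\le\Delta L/1250$. For $d_2=1$, every deterministic algorithm needs at least $d_1-1$ queries, even if $\Phi$ is promised to be convex. In particular, $\mathrm{Compl}_\epsilon(\theta)=+\infty$.

### 3.4 Beyond the Threshold

A random query reveals the hidden direction of the preceding instance. To defeat randomized methods, the instance must conceal $Y$ from most points at every distance from the origin.

**Hard instance construction.** For $z=(u,w)\in\mathbb R\times\mathbb R^n$ with $n\ge2$, let
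$$N(z)=\sqrt{1+\|z\|^2},\qquad\bar g(z)=\tfrac1{10}\,uN(z)-\tfrac12\|w\|^2.$$
This function has no critical point, since $\partial_u\bar g\ge1/10$. It is strongly concave along $(1,\xi)$ for every unit vector $\xi$. For a given $\xi$, we alter it on a set of exponentially small angular measure so that its primal function becomes bounded below.

**Lemma 3.5 (Properties of $g$).** Let $\eta=10^{-3}$. There are universal $L_1,c_1,\nu>0$ such that, for every orthonormal pair $\xi,\zeta\in\mathbb R^n$, some $C^\infty$ function $g$ satisfies:

1. $g$ is $L_1$-smooth, and its second derivative along $v=(1,\xi)$ is at most $-\eta/2$;
2. $g=\bar g$ on the open set $\{|\langle\xi,w\rangle|<c_1N(z)\}$;
3. $\Phi_g(z)=\max_{s\in\mathbb R}g(z+sv)$ is nonnegative, and $\Phi_g(0)\le32$;
4. $\langle\nabla_w\Phi_g(z),\zeta\rangle\ge\nu/2$ on the set
$$\mathcal V=\{z:\ |\langle\xi,w\rangle|<c_1N(z),\ |\langle\zeta,w\rangle|<c_1N(z)\}.$$

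**Theorem 3.6 (Exponential lower bound).** Let $\kappa\sin^2\theta\ge C_0$, $\epsilon^2\le c_0\Delta L$, $d_1\ge2$ and $d_2=1$. There is a distribution on $\mathcal F(L,\mu,\Delta,\theta)$ under which every randomized algorithm with $T$ queries outputs an $\epsilon$-stationary point with probability at most $4(T+1)e^{-c_0d_1}$. This holds even if each query returns all derivatives of $f$.

**Corollary 3.7 (Joint-span methods).** Let $\kappa\ge C_0$ and $\epsilon^2\le c_0\Delta L$. There is an instance in $\mathcal F(L,\mu,\Delta,0)$ on $\mathbb R^2\times\mathbb R$ such that no sequence satisfying (1) with $z^0=0$ contains an $\epsilon$-stationary point.

The coefficients in (1) may here be chosen with full knowledge of the instance. Thus, if (1) is read literally, the complexity measure of [1] is infinite in this regime.

**Corollary 3.8 (Unlabelled coordinates).** Let $\kappa\ge C_0$, $\epsilon^2\le c_0\Delta L$ and $n\ge2$. There is a distribution of instances on $\mathbb R^{2n}$ satisfying conditions 1–3 of Assumption 2.1, with $Y$ spanned by $n$ vectors of a known orthonormal basis, under which every randomized algorithm with $T$ queries finds a point with $\|\nabla f\|\le\epsilon$ with probability at most $2(T+1)e^{-c_0n}$.

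## 4 An Optimal Algorithm below the Threshold

Assume that $\kappa\sin^2\theta\le1-\gamma$ for some $\gamma\in(0,1]$. Dividing $f$ by $L$, we take $L=1$ until Corollary 4.4. Set
$$\sigma=\gamma/4,\qquad\rho=1+\sigma,\qquad m=\sigma\mu,\qquad\alpha=\sqrt{m\sigma/8}.$$
As in [1], the method combines a proximal outer loop with acceleration in the dual. Proofs are in Appendix C.

**Proximal step in the nominal primal block.** For a center $p\in\mathbb R^{d_1}$, define
$$h_p(a,b)=f(a,b)+\tfrac\rho2\|a-p\|^2,\qquad\psi_p(b)=\min_ah_p(a,b),\qquad E(p)=\max_b\psi_p(b).$$
The function $h_p(\cdot,b)$ is $\sigma$-strongly convex. Let $a_p(b)$ be its minimizer.

The regularizer must have weight greater than $L$ to guarantee strong convexity in $a$. It also adds curvature up to $\rho\sin^2\theta$ along $Y$, and this must stay below $\mu$. The two requirements are compatible exactly when $\kappa\sin^2\theta<1$.

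**Acceleration in the nominal dual block.** Although $h_p(a,\cdot)$ need not be concave, every gradient of $h_p$ gives a strongly concave upper model of $\psi_p$.

**Lemma 4.1 (Upper model).** For all $p$, $z=(a,b)$ and $b'$,
$$\psi_p(b')+\frac\sigma4\|a-a_p(b')\|^2+\frac m2\|b'-b\|^2\le h_p(z)+\frac{\|\nabla_ah_p(z)\|^2}{2\sigma}+\langle\nabla_bh_p(z),b'-b\rangle.\tag{4}$$

Apart from its second term, (4) is one side of an inexact oracle in the style of [12]. That term absorbs the errors of the inner minimization. Consequently, for fixed $\gamma$, each step of Nesterov's method [13] needs only a constant number of gradient steps in $a$.

> **Algorithm 1: $\mathrm{Halve}(p;a,b)$**
>
> 1. Set $v=b$.
> 2. Repeat $\lceil2/\alpha\rceil$ times:
>    - Set $\tilde b=(b+\alpha v)/(1+\alpha)$.
>    - Apply $a\leftarrow a-\frac13\nabla_ah_p(a,\tilde b)$ a total of $\lceil\frac3\sigma\ln\frac{30}\sigma\rceil$ times.
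>    - With $g_b=\nabla_bh_p(a,\tilde b)$, set $b\leftarrow\tilde b+\frac\sigma8g_b$ and $v\leftarrow(1-\alpha)v+\alpha\tilde b+\frac\alpha mg_b$.
> 3. Return $(a,b)$.

> **Algorithm 2: Proximal method with tolerance $\delta$**
>
> 1. Set $p=0$ and $(a,b)=0$. Apply Halve $\lceil\log_2(1+608\kappa\Delta/(\sigma\delta)^2)\rceil$ times.
> 2. While $\|a-p\|>\delta$, set $p\leftarrow p+\frac{\sigma\delta}{12}\frac{a-p}{\|a-p\|}$ and apply Halve three times.
> 3. Apply Halve $\lceil\log_2(4\kappa^3)\rceil$ times and output $z=(a,b)$.

### 4.1 Convergence Analysis

We measure the error in a subproblem by
$$W_p(a,b)=E(p)-\psi_p(b)+\sigma\|a-a_p(b)\|^2.$$

**Theorem 4.2 (Outer loop).** Algorithm 2 moves its center at most $16\Delta/(\sigma\delta)^2$ times. Its output satisfies
$$\|\nabla f(z)\|\le3\delta,\qquad\|\nabla\Phi(z)\|\le3(1+\kappa\sin\theta)\,\delta.$$

**Theorem 4.3 (Inner loop).** One call to Halve reduces $W_p$ by a factor of at least two and uses $O(\gamma^{-2}\log(2/\gamma)\sqrt\kappa)$ gradients.

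Multiplying the two counts and restoring $L$ gives the total complexity.

**Corollary 4.4.** If $\kappa\sin^2\theta\le1-\gamma$, then
$$\mathrm{Compl}_\epsilon(\theta)=O\Big(\gamma^{-4}\log(2/\gamma)\,\sqrt\kappa\,\big[(1+\kappa\sin\theta)^2\Delta L\epsilon^{-2}+\log(2\kappa)\big]\Big).$$
For the criterion $\|\nabla f\|\le\epsilon$, the same bound holds without the factor $(1+\kappa\sin\theta)^2$.

**Remark 4.5 (Tightness).** For fixed $\gamma$ and $\epsilon^2\le c_0\Delta L/\log(e\kappa)$, Corollary 4.4 matches Theorem 3.2 up to a constant. Together with Theorem 3.4, it shows that for $\kappa\ge6$ and $\epsilon^2\le\Delta L/1250$,
$$\mathrm{Compl}_\epsilon(\theta)<\infty\iff\kappa\sin^2\theta<1.$$

Theorem 3.6 also has the right form. For $d_2=1$, take a net of $O(\sqrt\kappa)^{d_1+1}$ directions, one of which makes an angle $\theta'$ with $Y$ such that $\kappa\sin^2\theta'\le1/2$. Run Algorithm 2 for each direction, within its query budget, and accept an output with $\|\nabla f\|\le\epsilon/(1+\kappa)$. By (2), that output is $\epsilon$-stationary. For fixed $\kappa$ and $\Delta L\epsilon^{-2}$, the cost is $e^{O(d_1)}$.

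## 5 Conclusion

The rate $\sqrt\kappa\,\Delta L\epsilon^{-2}$ for deterministic NC-SC optimization presupposes that the adversary's subspace is known to within $O(1/\kappa)$. Dimension-free deterministic solvability survives up to, but not including, $\sin\theta=\kappa^{-1/2}$. For randomized methods we locate this threshold only up to a universal factor, and Theorem 3.2 is proved only for deterministic methods. The exact randomized threshold and the optimal dependence on $\gamma$ remain open.

## A Useful Lemmas and Proofs of Section 2

**Proof of Proposition 2.3.** The gradient formula is Danskin's theorem. Comparing the optimality conditions at $x,x'\in Y^\perp$ gives $\mu\|y^*(x)-y^*(x')\|\le L\|x-x'\|$. This yields the smoothness bound, because $\Phi$ is constant along $Y$. Strong concavity also gives $\|y^*(z)\|\le\|P_Y\nabla f(z)\|/\mu$, and (2) follows from the gradient formula. ∎

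**Lemma A.1 (Scaling).** Let $(f,Y)\in\mathcal F(L',L'/\kappa,\Delta',\theta)$ and $\epsilon_0>0$. Put $\lambda=L'\epsilon/(L\epsilon_0)$ and $\tilde f=(L\lambda^2/L')f(\cdot/\lambda)$. Then
$$(\tilde f,Y)\in\mathcal F\Big(L,\ \frac L\kappa,\ \frac{L'\Delta'\epsilon^2}{L\epsilon_0^2},\ \theta\Big).$$
The gradients of $\tilde f$ and of its primal function at $\lambda z$ are $\epsilon/\epsilon_0$ times those of $f$ and $\Phi$ at $z$.

*Proof.* The new primal function is $(L\lambda^2/L')\Phi(\cdot/\lambda)$. All claims follow from the chain rule. ∎

## B Proofs of the Lower Bounds

### B.1 Below the Threshold

**Proof of Lemma 3.1.** For fixed $w_0,w_n$, the minimum of $\sum_j(w_j-w_{j+1})^2$ is $((w_0-w_n)/\sqrt n)^2$. The bracket in $\ell_n$ then consists of the squares of three numbers whose only constraint is that they sum to $s+s'$. Its minimum is $(s+s')^2/3$. Hence $\max_w\ell_n=\frac12(s-s')^2$ and $\max_wF_D=\Psi_D$.

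Let $B=w_0^2/n+\sum_j(w_j-w_{j+1})^2$. By Cauchy–Schwarz, $w_j^2\le2nB$ for each $j$, so $\|w\|^2\le4n^2B$. Using $(p-q)^2\ge q^2/2-p^2$, we get
$$\ell_n(s,s',w)\le\tfrac52(s^2+s'^2)-\tfrac3{16n^2}\|w\|^2.$$
Each $\ell_n$ is a tridiagonal quadratic form with bounded coefficients, and each $x_i$ occurs in at most two links. Therefore there is a universal $L_0\ge3$ such that $F_D$ and $\Psi_D$ are $L_0$-smooth and the second derivative of $F_D$ along $(\dot x,\dot w)$ is at most
$$L_0\|\dot x\|^2-\tfrac3{8n^2}\|\dot w\|^2\le L_0\|\dot x\|^2-\mu_0\|\dot w\|^2.$$

*Part 1.* The remaining terms of $f$ act on orthogonal variables and are $3$-smooth, so $f$ is $L_0$-smooth. Let $\tau\in\{0,t\}$, so that $L_0\tau^2\le\mu_0$. Along $y=((\tau q,0),(r,q))$, the second derivative of $f$ is at most
$$(L_0\tau^2-3\mu_0)\|q\|^2-\mu_0\|r\|^2\le-\mu_0\|y\|^2.$$
Also $\|y_a\|=\tau\|q\|\le\sin\theta\|y\|$. With $\tilde\Psi=\Psi_D(U^\top\cdot)$, the primal function is
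$$\Phi_\tau(z)=\max_q\Big\{\tilde\Psi(a^1+\tau q)+\langle a^2,b^2+q\rangle-\tfrac{3\mu_0}2\|b^2+q\|^2\Big\}.$$
Taking $q=-b^2$ shows that $\Phi_\tau\ge0$. Since $\|\nabla\tilde\Psi(0)\|=1$,
$$\Phi_\tau(0)\le\Psi_D(0)+\max_q\{\tau\|q\|-\mu_0\|q\|^2\}\le\tfrac12+10D+\tfrac1{4L_0}\le11D.$$
Finally $f(0)=\Psi_D(0)\ge0$, so both gaps are at most $11D$.

*Part 2.* Let $q_\tau$ be the maximizer above. Put $e_\tau=b^2+q_\tau$ and $G=\nabla\tilde\Psi(a^1+tq_t)$. Then $\nabla_{a^2}\Phi_\tau=e_\tau$ and $\nabla_{a^1}\Phi_t=G$, so $e_0$, $e_t$ and $G$ have norm at most $\epsilon_0$. The two optimality conditions are
$$a^2=3\mu_0e_0,\qquad tG+a^2=3\mu_0e_t.$$
Subtracting them gives $\kappa t\|G\|\le6L_0\epsilon_0$, and hence $(1+\kappa t)\|G\|\le7L_0\epsilon_0$. Since $a^1+tq_t=(a^1-tb^2)+te_t$,
$$\|\nabla\tilde\Psi(a^1-tb^2)\|\le\|G\|+L_0t\epsilon_0.$$
The claim follows from $t(1+\kappa t)\le2$. ∎

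**Proof of Theorem 3.2.** First let $\kappa\ge3L_0$, and note that $t=\sin\theta$. Order the coordinates of $F_D$ as $x_1,w^{(1)}_0,\dots,w^{(1)}_n,x_2,\dots,x_{D+1}$. If all coordinates in positions at least $j$ vanish, then all partial derivatives in positions greater than $j$ vanish. The coordinate $x_D$ has position $(D-1)(n+2)+1$.

We use the resisting oracle of [14, 6] against an algorithm with $T\le(D-1)(n+2)$ queries. On receiving query $j$, choose the column of $U$ or $V$ belonging to position $j$. Take it orthogonal to the earlier columns of that matrix and to the corresponding blocks of queries $1,\dots,j$. After the output $z$ is announced, choose the remaining columns in the same way, with those of $U$ also orthogonal to $a^1-tb^2$. This is possible in sufficiently high dimension.

At query $j$, the chain coordinates in positions at least $j$ vanish. The answer thus depends only on the first $j$ columns, so all answers are consistent with the final $f$. The last two coordinates of $U^\top(a^1-tb^2)$ are zero.

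Set $\epsilon_0=(1+\kappa t)/(40L_0)$. By (3) and Lemma 3.1, the output fails to be $\epsilon_0$-stationary for one of $(f,Y_0)$ and $(f,Y_t)$. Apply Lemma A.1 with
$$D=\Big\lfloor\frac{\epsilon_0^2\,\Delta L}{11L_0\,\epsilon^2}\Big\rfloor,$$
which is at least $2$ when $c_0$ is small. Since $n=\Omega(\sqrt\kappa)$, the number $(D-1)(n+2)$ has the claimed order.

If $\kappa<3L_0$, only $\Omega(\Delta L\epsilon^{-2})$ is claimed. The same resisting oracle gives this bound for $\Psi_D(U^\top a)-\frac{L_0}{2\kappa}\|b\|^2$, with $Y$ the $b$-space and $\epsilon_0=1/5$. ∎

### B.2 At the Threshold

**Proof of Lemma 3.3.** Since $s^2\le1/6$ and $\beta\le1/9$, we have $c^{-2}\le A\le12/7$.

*Part 1.* The definitions of $A$ and $k$ give
$$(-w^2+Ax^2)-(-u^2+\beta w^2)=(1+As^2)(u-kw)^2.$$
Across the other three rays, adjacent quadratic forms differ by multiples of $u^2$, $x^2$ and $w^2$. In each case the difference vanishes to second order on the common ray, so $\phi_\beta$ is $C^1$.

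With $\mathbf n=(s,-c)$, the four Hessians are
$$-I,\qquad\operatorname{diag}(0,-1),\qquad\operatorname{diag}(0,-1)+A\mathbf n\mathbf n^\top,\qquad\operatorname{diag}(-1,\beta).$$
All lie between $-I$ and $I$. For the third, the upper bound is equivalent to $A(s^2+c^2/2)\le1$, which holds because $s^2+c^2/2\le7/12$. Their quadratic forms at $(c,s)$ are $-1$, $-s^2$, $-s^2$ and $\beta s^2-c^2$. Each is at most $-s^2$.

*Part 2.* On the axis, $\phi_\beta(u,0)=-\frac scu-\frac12\max\{u,0\}^2$ and $\partial_w\phi_\beta=0$.

*Part 3.* Using $su=x+cw$, on $S_2\cup S_3$ we have
$$\phi_\beta=-\tfrac12w^2-w-\frac xc+\frac A2\max\{x,0\}^2.$$
On the line with a given $x$, the point with $w=-1$ lies in $S_2\cup S_3$ exactly when $x\le\bar x:=c-ks$. In that case it is critical along the line, so it is the maximizer. Therefore
$$\varphi_\beta(x)=\frac12-\frac xc+\frac A2\max\{x,0\}^2\quad(x\le\bar x),\qquad\varphi_\beta'(\bar x)=\frac\beta c.$$

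For $x\ge\bar x$, consider the ray $u=\frac sc(\beta w-1)$, $w\le-1$. It lies in $S_4=\{w\le0,\ u\ge kw\}$, and the derivative along $(c,s)$ vanishes on it. As $w$ decreases from $-1$, the coordinate $x$ increases linearly from $\bar x$ to infinity. At a maximizer, $\nabla\phi_\beta=\varphi_\beta'(x)\,\mathbf n$. Hence $\varphi_\beta'(x)=-\beta w/c\ge\beta/c$ on this ray.

Thus $\varphi_\beta'$ is nondecreasing, with its zero at $1/(Ac)=x_\beta$. The minimum value is $\frac12-\frac1{2Ac^2}\ge0$. The gradient bound follows by considering $x\le0$, $0\le x\le\bar x$ and $x\ge\bar x$ separately. ∎

**Proof of Theorem 3.4.** For a unit vector $\xi\in\mathbb R^{d_1}$, let $f(a,b)=\phi_\beta(b,\langle\xi,a\rangle)$ and $Y=\operatorname{Span}\{(s\xi,c)\}$. Since $s\le\sin\theta$, Lemma 3.3 shows that $(f,Y)\in\mathcal F(1,1/\kappa,1/2,\theta)$.

Run an algorithm with at most $d_1-2$ queries on the function $(a,b)\mapsto\phi_\beta(b,0)$, which does not depend on $\beta$. Choose $\xi$ orthogonal to the $a$-blocks of all queries and of the output. The algorithm then has the same transcript and the same output on $f$, for every $\beta$.

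The points $x_{1/9}$ and $x_{1/19}$ differ by $c/20>2/50$. For one of these two values of $\beta$, the output therefore has $\|\nabla\Phi\|>1/50$. Lemma A.1 with $\epsilon_0=1/50$ gives an instance with gaps at most $1250\epsilon^2/L\le\Delta$. ∎

### B.3 Beyond the Threshold

**Proof of Lemma 3.5.** Write
$$\omega=\langle\xi,w\rangle,\qquad x=z-\omega v,\qquad R=N(x),\qquad e=\langle\zeta,w\rangle.$$
The quantities $x,R,e$ are constant along $v$, and $|e|\le R$. A prime on a function of $z$ denotes the derivative along $v$, that is, in $\omega$ at fixed $x$.

We have $|N'|\le\sqrt2$, $0\le N''\le2/N$ and $\bar g''=-1+(2N'+uN'')/10$. At $\omega=0$ we also have $\bar g'=(R+u^2/R)/10$. Consequently,
$$-\tfrac32\le\bar g''\le-\tfrac12,\qquad\tfrac R{10}\le\bar g'(x)\le\tfrac R5,\qquad|\bar g(x)|\le R^2.\tag{5}$$

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $C_\chi\ge1$ bound its first two derivatives, and put $\nu=\eta^3/(2C_\chi)$ and $M=4C_\chi/\eta$. Define
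$$r=\bar g(x)+\omega\bar g'(x)+\int_0^\omega(\omega-s)\,\chi\Big(\frac s{\eta R}\Big)\big[\bar g''(x+sv)+\eta\big]\,ds+\nu eR\Big[1-\chi\Big(\frac\omega{\eta R}\Big)\Big],$$
$$g=-\frac\eta2\,\omega^2+\chi\Big(\frac\omega{MR}\Big)\,r.$$
Let $g^0$ be the same function without the term containing $\nu$. By Taylor's formula, $g=\bar g$ whenever $|\omega|\le\eta R$.

*Smoothness.* Replace the constant $1$ in the definition of $N$ by $z_0^2$. Then $g$ and $g^0$ become positively homogeneous of degree two in $(z_0,z)$. They are $C^\infty$ where $R>0$. Near any nonzero point with $R=0$, they equal $-\eta\omega^2/2$. Their Hessians are therefore continuous and homogeneous of degree zero away from the origin, and hence bounded.

The bound does not depend on $n,\xi,\zeta$. Indeed, the $w$-parts of a point and a direction span, together with $\xi$ and $\zeta$, at most four dimensions. Restricting $w$ to that subspace gives the same construction with $n\le4$, up to an isometry. Let $L_1$ be a common bound for $g$ and $g^0$.

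*Concavity.* By (5), the integral contributes at most $3\eta R$ to $|r'|$ and a nonpositive amount to $r''$. The last term of $r$ contributes at most $\eta R$ to $|r'|$ and at most $\eta/2$ to $|r''|$. Thus
$$\frac R{20}\le r'\le\frac R4,\qquad r''\le\frac\eta2,\qquad r''=0\ \text{ for }|\omega|\ge2\eta R.\tag{6}$$
This gives $g''\le-\eta/2$ for $|\omega|\le MR$. For $MR\le|\omega|\le2MR$, we have $|r|\le MR^2$, so the second derivative of $\chi(\omega/(MR))\,r$ is at most $2C_\chi/M=\eta/2$. For larger $|\omega|$, we have $g''=-\eta$. Part 1 follows.

*The primal function.* By (6), $g'>0$ at $\omega=R$ and $g'<0$ at $\omega=R/\eta$. The maximizer on each line therefore has $R<\omega<R/\eta$. Evaluating at $\omega=50R$ gives
$$\Phi_g\ge R^2\Big(-1+\frac{50}{20}-\frac{2500\eta}2\Big)>0.$$
On the line $x=0$ we have $R=1$ and $\bar g(x)=0$. Hence $\Phi_g(0)\le\max_\omega(\omega/4-\eta\omega^2/2)\le32$. This proves Part 3.

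*Parts 2 and 4.* Put $c_1=\frac12\min\{\eta,\nu/(2L_1)\}$. If $|\omega|<c_1N(z)$, then $R\ge N(z)-\sqrt2|\omega|\ge N(z)/2$. Hence $|\omega|<\eta R$, which proves Part 2.

If $z\in\mathcal V$, then also $|e|\le\nu R/(2L_1)$. Let $z^*$ be the maximizer on the line through $z$. It has the same $e$ and $R$, and near it $g=g^0+\nu eR$. The function $g^0$ is invariant under the reflection $e\mapsto-e$, so its derivative along $(0,\zeta)$ is at most $L_1|e|$ in absolute value. Therefore
$$\langle\nabla_w\Phi_g(z),\zeta\rangle=\langle\nabla_wg(z^*),\zeta\rangle\ge\nu\Big(R+\frac{e^2}R\Big)-L_1|e|\ge\frac\nu2.\qquad∎$$

**Proof of Theorem 3.6.** Take $C_0\ge4L_1/\eta$ and $t=\sqrt{4L_1/(\eta\kappa)}$, so that $t\le\sin\theta$. With $n=d_1$, set
$$f(a,b)=g(tb,a),\qquad Y=\operatorname{Span}\{(t\xi,1)\}.$$
Then $f$ is $L_1$-smooth. It is strongly concave along $Y$ with modulus at least $\eta t^2/4=L_1/\kappa$, and its primal function is $\Phi_g(tb,a)$. Hence $(f,Y)\in\mathcal F(L_1,L_1/\kappa,32,\theta)$.

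Draw the orthonormal pair $(\xi,\zeta)$ uniformly. Fix the algorithm's random seed and run it on $\bar g(tb,a)$. This produces $T$ queries and an output that are independent of $(\xi,\zeta)$. For fixed $w\ne0$ and a uniform unit vector $\xi$, the spherical cap bound [15, Lemma 2.2] gives
$$\Pr\{|\langle\xi,w\rangle|\ge c_1\|w\|\}\le2e^{-c_1^2n/2}.$$
Except with probability $4(T+1)e^{-c_1^2n/2}$, all $T+1$ points therefore satisfy $(tb,a)\in\mathcal V$.

On this event the run on $f$ is identical, because the two functions agree near every query. Its output has $\|\nabla\Phi\|\ge\nu/2$. Average over the seed and apply Lemma A.1 with $\epsilon_0=\nu/4$. ∎

**Proof of Corollary 3.7.** Use the preceding instance with $d_1=2$ and $\theta=\pi/2$. The axis $\{a=0\}$ is mapped into $\mathcal V$, and $\nabla_af=0$ on it. Every sequence obeying (1) from the origin thus stays on this axis, where $\|\nabla\Phi\|>\epsilon$ after scaling. Now change to orthonormal coordinates adapted to $Y^\perp\oplus Y$. This preserves (1) and yields an instance with $\theta=0$. ∎

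**Proof of Corollary 3.8.** For $p\in\mathbb R^n$, write $p=\bar p\,\mathbf 1/\sqrt n+p^\perp$ with $p^\perp\perp\mathbf 1$. Let $S$ be a diagonal matrix of independent uniform signs. Construct $g$ with $\xi=S\mathbf 1/\sqrt n$ and any unit $\zeta\perp\xi$, and put
$$f(p,w)=g(\bar p,w)-\frac\Lambda2\|p^\perp\|^2,\qquad Y=\{(q,Sq):q\in\mathbb R^n\},$$
where $\Lambda=L_1+\eta+8L_1^2/\eta$. The subspace $Y$ is spanned by $n$ of the $2n$ orthonormal vectors $(e_i,\pm e_i)/\sqrt2$.

The function $f$ is $\Lambda$-smooth. Its second derivative along $(q,Sq)$ is at most
$$-\frac\eta2\bar q^2+2\sqrt2L_1|\bar q|\,\|q^\perp\|+(L_1-\Lambda)\|q^\perp\|^2\le-\frac\eta4\|q\|^2.$$
So $f$ is $(\eta/8)$-strongly concave along $Y$, and $C_0\ge8\Lambda/\eta$ suffices. Moving first by $q=-p^\perp$ and then along $(\mathbf 1,S\mathbf 1)$ shows that $\Phi\ge0$. Since $f(0)=0$ and $\|\nabla f(0)\|=1/10$, strong concavity gives $\Phi(0)\le40$.

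Wherever $|\langle\xi,w\rangle|<c_1N(\bar p,w)$, we have $g=\bar g$ and hence $\|\nabla f\|\ge1/10$. By Hoeffding's inequality, a fixed point violates this condition with probability at most $2e^{-c_1^2n/2}$. The argument for Theorem 3.6 now applies with $\epsilon_0=1/20$. ∎

## C Proofs for the Algorithm

Throughout, $L=1$, $\sigma\le1/4$, and
$$\|y_a\|^2\le(1-4\sigma)\mu\|y\|^2\qquad(y\in Y).\tag{7}$$
In particular, $y\mapsto y_b$ is a bijection from $Y$ to $\mathbb R^{d_2}$. The function $h_p(\cdot,b)$ is $\sigma$-strongly convex and $3$-smooth. Its optimality condition gives
$$\sigma\|a_p(b)-a_{p'}(b')\|\le\|b-b'\|+\rho\|p-p'\|.\tag{8}$$

### C.1 The Subproblem

**Proof of Lemma 4.1.** Choose $y\in Y$ with $y_b=b'-b$. Strong concavity of $f$ along $Y$ gives
$$h_p(z+y)\le h_p(z)+\langle\nabla h_p(z),y\rangle-\frac\mu2\|y\|^2+\frac\rho2\|y_a\|^2.\tag{9}$$
Strong convexity in $a$ gives
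$$h_p(z+y)\ge\psi_p(b')+\frac\sigma2\|a+y_a-a_p(b')\|^2\ge\psi_p(b')+\frac\sigma4\|a-a_p(b')\|^2-\frac\sigma2\|y_a\|^2.$$
Also $\langle\nabla_ah_p(z),y_a\rangle\le\frac1{2\sigma}\|\nabla_ah_p(z)\|^2+\frac\sigma2\|y_a\|^2$. By (7), the quadratic terms in $y$ add up to
$$\frac{1+3\sigma}2\|y_a\|^2-\frac\mu2\|y\|^2\le-\frac{\sigma\mu}2\|y\|^2\le-\frac m2\|b'-b\|^2.\qquad∎$$

By (4), the differentiable function $\psi_p$ tends to $-\infty$ at infinity, so it has a maximizer $b_p^*$. Put $a_p^*=a_p(b_p^*)$ and $z_p^*=(a_p^*,b_p^*)$. Then $\nabla h_p(z_p^*)=0$. Write $G_p(b)=E(p)-\psi_p(b)$. Applying (4) at $z_p^*$ gives
$$\frac\sigma4\|a_p(b)-a_p^*\|^2+\frac m2\|b-b_p^*\|^2\le G_p(b).\tag{10}$$
Consequently,
$$\|a-a_p^*\|^2\le\frac8\sigma W_p(z),\qquad\|z-z_p^*\|^2\le\frac{10\kappa}\sigma W_p(z).\tag{11}$$

**Proof of Theorem 4.3.** We omit the subscript $p$, except in $a_p(\cdot)$. Consider one iteration $(a,b,v)\to(a^+,b^+,v^+)$. Let $\tilde z=(a^+,\tilde b)$ and $(g_a,g_b)=\nabla h(\tilde z)$. Define
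$$e=\|a-a_p(b)\|,\qquad j=\|a^+-a_p(b)\|,\qquad r=\|a^+-a_p(\tilde b)\|,\qquad e^+=\|a^+-a_p(b^+)\|.$$

Each gradient step in $a$ contracts the distance to $a_p(\tilde b)$ by the factor $1-\sigma/3$. Hence $r\le\frac\sigma{30}\|a-a_p(\tilde b)\|\le\frac\sigma{30}(e+j+r)$, and so
$$r^2\le\frac{8\sigma^2}{900}(e^2+j^2).\tag{12}$$

Let $d=b^+-\tilde b=\sigma g_b/8$. Strong convexity in $a$ and smoothness of $f$ give
$$\psi(b^+)\ge h(\tilde z)+\langle g_b,d\rangle-\frac{\|d\|^2}2-\frac{(\|g_a\|+\|d\|)^2}{2\sigma}\ge h(\tilde z)+\frac{3\sigma}{32}\|g_b\|^2-\frac{\|g_a\|^2}\sigma.\tag{13}$$

Expand the square in the update of $v$, and use convexity of $\|\cdot\|^2$ together with $\alpha(v-\tilde b)=\tilde b-b$. This yields
$$\begin{aligned}\frac m2\|v^+-b^*\|^2\le{}&(1-\alpha)\Big[\frac m2\|v-b^*\|^2+\langle g_b,\tilde b-b\rangle\Big]\\&+\alpha\Big[\frac m2\|\tilde b-b^*\|^2+\langle g_b,\tilde b-b^*\rangle\Big]+\frac\sigma{16}\|g_b\|^2.\end{aligned}$$
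Put $H=h(\tilde z)+\|g_a\|^2/(2\sigma)$. Inequality (4) at $\tilde z$, with $b'=b$ and $b'=b^*$, gives
$$\langle g_b,\tilde b-b\rangle\le H-\psi(b)-\frac\sigma4j^2,\qquad\frac m2\|\tilde b-b^*\|^2+\langle g_b,\tilde b-b^*\rangle\le H-E.$$
Let $V=G(b)+\frac m2\|v-b^*\|^2$, and define $V^+$ likewise. Combining the last two displays with (13), and using $\alpha\le1/2$, we obtain
$$V^+\le(1-\alpha)V-\frac\sigma{32}\|g_b\|^2+\frac3{2\sigma}\|g_a\|^2-\frac\sigma8j^2.$$

We have $\|g_a\|\le3r$. By (8), $e^+\le r+\|g_b\|/8$, so $\sigma(e^+)^2\le2\sigma r^2+\frac\sigma{32}\|g_b\|^2$. Therefore, by (12),
$$V^++\sigma(e^+)^2\le(1-\alpha)V+\frac{14}\sigma r^2-\frac\sigma8j^2\le(1-\alpha)V+\frac\sigma8e^2\le(1-\alpha)(V+\sigma e^2).$$

The potential $V+\sigma e^2$ always dominates $W$. By (10), it is initially at most $2W$. After $\lceil2/\alpha\rceil$ iterations, $W$ has thus been multiplied by at most $2\exp(-2)<1/2$. The gradient count follows from $\alpha=\sigma/\sqrt{8\kappa}$. ∎

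### C.2 Outer-Loop Complexity

**Lemma C.1 (Moving the center).** For all $p,\pi$ and $z$,
$$E(p+\pi)\le E(p)+\rho\langle p-a_p^*,\pi\rangle+\frac3\sigma\|\pi\|^2,\qquad W_{p+\pi}(z)\le2W_p(z)+\frac{10}\sigma\|\pi\|^2.$$

*Proof.* The gradient $\nabla_p\psi_p(b)=\rho(p-a_p(b))$ is $(2/\sigma)$-Lipschitz in $p$, by (8). By Young's inequality and (10),
$$\rho\|a_p(b)-a_p^*\|\,\|\pi\|\le G_p(b)+\frac2\sigma\|\pi\|^2.$$
Hence
$$\big|\psi_{p+\pi}(b)-\psi_p(b)-\rho\langle p-a_p^*,\pi\rangle\big|\le G_p(b)+\frac3\sigma\|\pi\|^2.$$
Maximizing the resulting upper bound over $b$ proves the first claim. Subtracting the lower bound from it gives $G_{p+\pi}(b)\le2G_p(b)+\frac6\sigma\|\pi\|^2$. Finally, (8) gives
$$\sigma\|a-a_{p+\pi}(b)\|^2\le2\sigma\|a-a_p(b)\|^2+\frac4\sigma\|\pi\|^2.\qquad∎$$

**Lemma C.2 (Initialization).** We have $E(0)-\inf E\le\Delta/(3\sigma)$ and $W_0(0)\le19\kappa\Delta/\sigma$.

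*Proof.* By (7) and (9), $z_p^*$ maximizes $h_p$ on $z_p^*+Y$. Since $h_p\ge f$, it follows that $E(p)\ge\Phi(z_p^*)\ge\inf\Phi$.

Let $y^*=y^*(0)$, so that $\frac\mu2\|y^*\|^2\le\Phi(0)-f(0)\le\Delta$. Every $b$ is the second block of some $y\in Y$, and $\rho(1-4\sigma)\le1-3\sigma$. Thus
$$E(0)\le\max_{y\in Y}h_0(y)\le\Phi(0)+\frac\mu2\max_{y\in Y}\big[(1-3\sigma)\|y\|^2-\|y-y^*\|^2\big]\le\Phi(0)+\frac{1-3\sigma}{3\sigma}\Delta.$$
Both $E(0)-\inf E$ and $E(0)-f(0)$ are therefore at most $\Delta/(3\sigma)$.

Strong convexity gives $\psi_0(0)\ge f(0)-\|\nabla f(0)\|^2/(2\sigma)$ and $\|a_0(0)\|\le\|\nabla f(0)\|/\sigma$. By Proposition 2.3,
$$\|\nabla f(0)\|\le\|\nabla\Phi(0)\|+\|y^*\|\le\sqrt{2(1+\kappa)\Delta}+\sqrt{2\kappa\Delta}\le\sqrt{12\kappa\Delta}.$$
Hence $W_0(0)\le\Delta/(3\sigma)+18\kappa\Delta/\sigma\le19\kappa\Delta/\sigma$. ∎

**Proof of Theorem 4.2.** We claim that $W_p(z)\le\sigma\delta^2/32$ at every test of the while-loop. At the first test, this follows from Lemma C.2 and Theorem 4.3. After a move of length $\sigma\delta/12$, Lemma C.1 gives
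$$W_{p+\pi}(z)\le\sigma\delta^2\Big(\frac1{16}+\frac{10}{144}\Big)\le\frac{\sigma\delta^2}4,$$
and three calls to Halve restore the claim.

By (11), $\|a-a_p^*\|\le\delta/2$ at every test. If $\|a-p\|>\delta$, the move therefore satisfies $\langle p-a_p^*,\pi\rangle\le-\sigma\delta^2/24$. By Lemma C.1, $E$ decreases by at least $\sigma\delta^2/48$. Lemma C.2 then bounds the number of moves by $16\Delta/(\sigma\delta)^2$.

When the loop ends, $\|p-a_p^*\|\le3\delta/2$. Since $\nabla f(z_p^*)=(\rho(p-a_p^*),0)$, the angle condition gives
$$\|\nabla f(z_p^*)\|\le2\delta,\qquad\|P_Y\nabla f(z_p^*)\|\le2\delta\sin\theta.$$
By (2), $\|\nabla\Phi(z_p^*)\|\le2(1+\kappa\sin\theta)\delta$. After the final calls to Halve, (11) gives $\|z-z_p^*\|\le\delta/(2\kappa)$. Both conclusions follow, because $f$ is $1$-smooth and $\Phi$ is $(1+\kappa)$-smooth. ∎

### C.3 Total Complexity

**Proof of Corollary 4.4.** By Theorem 4.2, Algorithm 2 calls Halve $O(\Delta/(\sigma\delta)^2+\log(2\kappa))$ times. Theorem 4.3 bounds the cost of each call. Apply the algorithm to $f/L$, whose gap parameter is $\Delta/L$. Take $\delta=\epsilon/(3L(1+\kappa\sin\theta))$ for primal stationarity, and $\delta=\epsilon/(3L)$ for the criterion $\|\nabla f\|\le\epsilon$. ∎
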